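# Minimax Dynamic Regret of Tabular MDPs with Unknown Transition against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider layered MDPs with $S$ states, $A$ actions, horizon $H$ and an unknown transition. An adaptive adversary chooses the losses of $K$ episodes, and the feedback is full information. With $T=HK$, Li, Zhao, and Zhou (2024a) obtained dynamic regret $\widetilde{\mathcal O}(S\sqrt{HAT}+\sqrt{T\gamma})$ against comparators of path length $\gamma$, leaving a gap of $\sqrt S$ to their lower bound. We show that their first term can be improved by $\sqrt H$ and that its linear dependence on $S$ is necessary. More precisely, suppose that $H\gtrsim 1+\log_A S$, that $S\gtrsim H\log(SA)$, and that $K$ exceeds a polynomial in $S,A,H$. Then for every $\gamma\in[0,2T]$ the minimax dynamic regret is
$$\widetilde\Theta\Big(H\sqrt{SAK\min\{1+\gamma,\ S/H\}}+\sqrt{T\gamma}\Big).$$
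Under the same conditions, the product of the worst-case static and dynamic regret of any algorithm is at least the square of the first term, up to logarithms. Hence this rate cannot be attained for all $\gamma$ at once.

## Introduction

A learner in an adversarial MDP plays policies $\pi_1,\dots,\pi_K$ while the losses change between episodes. Let $L_k(\pi)$ be the expected loss of $\pi$ in episode $k$. Dynamic regret compares the learner with a sequence of policies selected in hindsight:
$$\text{D-Reg}_K=\sum_{k=1}^K L_k(\pi_k)-\sum_{k=1}^K L_k(\pi_k^c).$$
The difficulty of the comparison is measured by the path length $\bar P_K$ of the comparators' occupancy measures. Static regret is the case $\bar P_K=0$.

For tabular MDPs with unknown transition and $\bar P_K\le\gamma$, Li, Zhao, and Zhou (2024a) gave the bounds
$$\widetilde{\mathcal O}\big(S\sqrt{HAT}+\sqrt{T(H+\gamma)}\big)\qquad\text{and}\qquad\Omega\big(\sqrt{HSAT}+\sqrt{T(H+\gamma)}\big),\tag{1}$$
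and asked for the gap to be closed. In both bounds, the cost of learning the transition is added to the cost of tracking the comparator. For static regret against oblivious adversaries, the lower bound has since been attained (Li and Tsuchiya 2026; Zhang 2026). One might therefore expect the lower bound in (1) to be the true rate.

Against an adaptive adversary it is not. The two costs multiply until the path length reaches about $S/H$. The adversary aligns the loss with the learner's estimation error at one secret state-action pair, in such a way that the loss itself looks like uniform noise. To find that pair, the learner has to solve a bandit problem with about $SA$ arms. The adversary can repeat this about $S/H$ times.

Write $R_\gamma$ for an algorithm's worst-case expected dynamic regret at path length $\gamma$, against adaptive adversaries. We prove three results.

- **Small path length (Theorem 1).** An algorithm that knows $\gamma\le S-1$ achieves $R_\gamma=\widetilde{\mathcal O}(H\sqrt{SAK(1+\gamma)}+H^2S^3A^2)$.
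- **Large path length (Theorem 2).** An algorithm that does not know $\gamma$ achieves $R_\gamma=\widetilde{\mathcal O}(S\sqrt{AT}+\sqrt{T\gamma}+H^6S^2A)$ for all $\gamma$ and all layer sizes.
- **Lower bound (Theorem 3).** If $H\gtrsim1+\log_AS$, $S\gtrsim H\log(SA)$ and $K\ge S^3A$, every algorithm satisfies $R_0R_\gamma=\widetilde\Omega(H^2SAK\min\{1+\gamma,S/H\})$. In particular, the regret is $\Omega(S\sqrt{AT})$ already at $\gamma=S$.

After discussing earlier work and the setup, we give a framework shared by the two algorithms. We then treat the two regimes and the lower bound. All proofs are in the appendix.

## Related Work

**Static Regret of Adversarial MDPs.** Rosenberg and Mansour (2019) and Jin et al. (2020a) obtained $\widetilde{\mathcal O}(HS\sqrt{AK})$, while the lower bound is $\Omega(H\sqrt{SAK})$ (Domingues et al. 2021). Tiapkin, Chzhen, and Stoltz (2025) removed the extra $\sqrt S$ for oblivious adversaries, at a cost in $H$. Li and Tsuchiya (2026) and Zhang (2026) reached the optimal leading term for oblivious adversaries, even with bandit feedback. Both add importance-weighted temporal-difference errors to the loss, and Zhang bounds the remaining error by squared Hellinger distances. Our first algorithm uses these two ideas.

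**Dynamic Regret.** Zhao, Li, and Zhou (2022) found the optimal rate for a known transition. Li, Zhao, and Zhou (2024b) proved an optimal additive bound for linear mixture MDPs in terms of the feature dimension. For tabular MDPs with unknown transition, we know of no lower bound in terms of path length beyond (1). In bandits, Marinov and Zimmert (2021) proved a trade-off between static and switching regret against adaptive adversaries; see also Qian and Wei (2026). We borrow their safe action and their rule of ending a phase after a fixed amount of exploration.

**Adaptively Chosen Rewards.** Jin et al. (2020b) showed that reward-free exploration needs an extra factor of $S$ in sample size. Our hard MDP has the same shape as theirs. The closest regret lower bound is due to Wu, Braverman, and Yang (2021). They proved $\Omega(H\sqrt{\min\{d,S\}SAK})$ for time-homogeneous MDPs with adversarial $d$-dimensional preferences, against the best policy of each episode. Their theorem places no limit on path length, so it does not constrain a bound containing $\sqrt{T\bar P_K}$. In our construction each loss must remain hard throughout a long phase in which the learner knows it and keeps collecting data. Choosing queries that overfit a sample is the subject of adaptive data analysis (Dwork et al. 2015).

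## Problem Setup

**Episodic Adversarial MDPs.** The $S$ states form layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}=\{s_{H+1}\}$. We assume $A,H\ge2$. We write $z=(s,a)$ for a nonterminal state-action pair. The unknown kernel $\mathbb P(\cdot|z)$ leads to the next layer. In episode $k$ the learner picks a policy $\pi_k$ and the adversary picks losses $\ell_k(z)\in[0,1]$. The learner then sees its trajectory and all of $\ell_k$.

The adversary is *adaptive*: $\ell_k$ may depend on $\mathbb P$, on earlier episodes and on private randomness. Li, Zhao, and Zhou (2024a) do not specify whether their adversary is adaptive. Their upper bound covers this case, since it combines a pathwise inequality with a concentration bound that does not involve the losses.

**Occupancy Measure.** Let $q^{p,\pi}(z)$ be the probability of visiting $z$ under kernel $p$ and policy $\pi$. Put $q_k=q^{\mathbb P,\pi_k}$ and $q_k^c=q^{\mathbb P,\pi_k^c}$. Norms and inner products are over pairs, and other operations on vectors are entrywise. If the rows of the kernels in $\mathcal P$ range independently over closed convex sets, then $\Delta(\mathcal P)=\{q^{p,\pi}:p\in\mathcal P,\ \pi\text{ a policy}\}$ is compact and convex.

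For a function $V$ on states, $pV(z)$ and $\mathbb V_pV(z)$ denote the mean and variance of $V$ under $p(\cdot|z)$. Let $V_f^{p,\pi}$ and $Q_f^{p,\pi}$ be the value functions of a loss $f$. We use the standard flow, simulation and performance difference identities:
$$\langle q^{p,\pi},pV-V\rangle=-V(s_1)\quad\text{if }V(s_{H+1})=0,\tag{2}$$
$$\langle q^{p',\pi}-q^{p,\pi},f\rangle=\langle q^{p',\pi},(p'-p)V_f^{p,\pi}\rangle,\tag{3}$$
$$\langle q^{p,\pi}-q^{p,\pi'},f\rangle=\sum_sq^{p,\pi}(s)\big\langle\pi(\cdot|s)-\pi'(\cdot|s),\,Q_f^{p,\pi'}(s,\cdot)\big\rangle.\tag{4}$$

**Dynamic Regret.** We have $\text{D-Reg}_K=\sum_k\langle q_k-q_k^c,\ell_k\rangle$ and $\bar P_K=\sum_{k\ge2}\|q_k^c-q_{k-1}^c\|_1\le2T$. For a given algorithm, define
$$R_\gamma=\sup_{\text{MDP, adversary}}\ \mathbb E\Big[\sup_{\pi^c_{1:K}:\ \bar P_K\le\gamma}\text{D-Reg}_K\Big].$$
Throughout, $\iota=\log(2SAT)$. The symbols $\mathcal O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\iota$.

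## A General Framework

Both algorithms run mirror descent over a set of occupancy measures built from the empirical kernel.

**Transition Estimation.** Let $n_k(z)$ be the largest power of two not exceeding the number of visits to $z$ before episode $k$. Let $\bar{\mathbb P}_k(\cdot|z)$ be the empirical law of the first $n_k(z)$ successors of $z$. For an unvisited pair, take $n_k(z)=1$ and the uniform law. With $r=2S\iota$, define
$$\mathcal P_k=\Big\{p:\ \big\|\sqrt{p(\cdot|z)}-\sqrt{\bar{\mathbb P}_k(\cdot|z)}\big\|_2^2\le r/n_k(z)\ \text{ for all }z\Big\}.$$

**Lemma 1.** *With probability at least $1-2/T$, we have $\mathbb P\in\mathcal P_k$ for all $k\le K+1$, and $\sum_k\langle q_k,1/n_k\rangle=\mathcal O(SA\iota)$. The last bound also holds in expectation.*

**Policy Update.** Let $\alpha=1/(SAT)$ and
$$\psi(u,x)=(u+\alpha)\log\frac{u+\alpha}{x+\alpha}-u+x.$$
Given weight vectors $0=w_0<w_1\le w_2\le\cdots$, put $D_k(u,x)=\sum_jw_k(j)\psi(u(j),x(j))$. For compact convex sets $X_k$ in a unit cube and vectors $g_k$, the update is
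$$x_{k+1}=\arg\min_{x\in X_{k+1}}\ \langle x,g_k\rangle+D_k(x,x_k).\tag{5}$$

**Lemma 2.** *For any $u_k\in X_{k+1}$, let $\Gamma=\sum_k\langle w_k-w_{k-1},u_k\rangle+\sum_{k\ge2}\langle w_{k-1},|u_k-u_{k-1}|\rangle$. Then*
$$\sum_k\big[\langle x_{k+1}-u_k,g_k\rangle+D_k(x_{k+1},x_k)\big]\le\iota\Gamma+\sum_k\langle w_k-w_{k-1},x_k\rangle.$$
*Moreover, for scalars $x,y\in[0,1]$ and $|g|\le w$,*
$$g(x-y)\le w\psi(y,x)+(x+\alpha)g^2/w.\tag{6}$$

## The Small Path Length Case

An adaptive adversary can overfit old transitions, but it cannot overfit the trajectory of the current episode. Algorithm 1 uses that trajectory to correct its model's predictions. The weight of each pair grows with its accumulated variance, which gives the right dependence on $H$. The denominator $\bar q_k$ below is the upper occupancy bound with implicit exploration of Jin et al. (2020a).

**Algorithm 1.** The input is $\nu\in[1,S]$. Set $c=H^{-1}\sqrt{SA/(\nu K)}$, $w=cKH$, $\beta=4H/w$ and $X_k=\Delta(\mathcal P_k)$. Start from any $\widehat q_1\in X_1$. In episode $k$:

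1. Write $\widehat q_k=q^{p_k,\pi_k}$ with $p_k\in\mathcal P_k$, and play $\pi_k$. Let $q_k^+(z)$ and $q_k^-(z)$ be the maximum and minimum of $q^{p,\pi_k}(z)$ over $p\in\mathcal P_k$. Put $\bar q_k=q_k^++\beta$.
2. After seeing $\ell_k$, compute $V_k=V_{\ell_k}^{p_k,\pi_k}$, the advantage $G_k=\ell_k+p_kV_k-V_k$, and
$$e_k=H\min\{1,2\sqrt{r/n_k}\},\qquad v_k=\mathbb V_{p_k}V_k+He_k,\qquad w_k=w+c\sum_{j\le k}v_j.$$
3. If $z$ was visited and followed by $s'$, set $\widehat y_k(z)=(V_k(s')-p_kV_k(z))/\bar q_k(z)$. Otherwise set $\widehat y_k(z)=0$.
4. Obtain $\widehat q_{k+1}$ from (5) with $g_k=G_k+\widehat y_k-b_k$, where
$$b_k=\Big(1-\frac{q_k^-}{\bar q_k}\Big)e_k+\frac{v_k}{w_k\bar q_k}+4\iota cv_k.$$

**Theorem 1.** *For every $\nu\in[1,S]$ and $\gamma\ge0$, Algorithm 1 satisfies*
$$R_\gamma=\mathcal O\Big(\iota H\sqrt{SAK}\Big(\sqrt\nu+\frac{1+\gamma}{\sqrt\nu}\Big)+\iota^2H^2S^3A^2\Big).$$

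**Remark 1.** For $\gamma\le S-1$, the choice $\nu=1+\gamma$ gives the leading term $\iota H\sqrt{SAK(1+\gamma)}$. At $\gamma=0$ this is the optimal static rate, here against an adaptive adversary.

## The Large Path Length Case

When the comparator moves a lot, we rely on old transitions and control their error uniformly over losses. The obstacle is that one layer may have $\Theta(S)$ states and values of range $\Theta(H)$, which leads to the first term of (1).

Optimal value functions are simpler than this suggests. Among any $2^i$ consecutive layers, one has at most $S/2^i$ states. Losses that lie far ahead therefore affect the optimal value through few parameters. We chain over these narrow layers, and we use the fact that the learner is nearly constant and nearly optimal on short windows.

For a sufficiently large absolute constant $C$, set
$$\theta=\frac1{12H^4},\qquad\rho=\frac{4r}\theta,\qquad\varepsilon=\iota S\sqrt{\frac{AH}K},\qquad B=C\Big(\frac{\iota^2SH}\varepsilon+H\rho\Big).$$
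In this section the bonus is $b_k=\min\{1,B/n_k\}$, and the set of kernels is
$$\mathcal Q_k=\{p:\ \|p(\cdot|z)-\bar{\mathbb P}_k(\cdot|z)\|_1\le\rho/n_k(z)\ \text{ for all }z\}.$$
Its radius is of order $1/n_k$, so it need not contain $\mathbb P$. Bonuses of this order appear in Lee and Oh (2025). The use of several learning rates with correction terms in one update follows Chen, Luo, and Wei (2021).

**Algorithm 2.** Make copies $(z,i)$ of each pair for $1\le i\le\lceil\log_2T\rceil$, with fixed weights $w_k(z,i)=\omega_i=2^{i+1}$. Let $X_k=\{x\ge0:\sum_ix(\cdot,i)\in\Delta(\mathcal Q_k)\}$. Start from any $x_1\in X_1$ supported on copy 1. In episode $k$:

1. Write $\widehat q_k=\sum_ix_k(\cdot,i)$ as $q^{p_k,\pi_k}$ with $p_k\in\mathcal Q_k$, and play $\pi_k$.
2. Apply (5) with $g_k(z,i)=\ell_k(z)-b_k(z)+9/\omega_i$.

Write $\mathrm{gap}_\ell(\pi)=\langle q^{\mathbb P,\pi},\ell\rangle-\min_{\pi'}\langle q^{\mathbb P,\pi'},\ell\rangle$. The next lemma supplies a substitute for $\mathbb P$ inside $\mathcal Q_k$.

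**Lemma 3.** *With probability $1-\mathcal O(1/T)$, for every $k\le K+1$ there is a kernel $\widetilde p_k\in\mathcal Q_k$, determined by $\mathbb P$ and $\bar{\mathbb P}_k$, with the following properties. Put $\xi_k^\pi=q^{\widetilde p_k,\pi}-q^{\mathbb P,\pi}$. For all policies $\pi,\pi'$ and all losses $\ell$ with values in $[0,1]$:*

*(i) $|\xi_k^\pi|\le q^{\mathbb P,\pi}$ and $\|\xi_k^\pi-\xi_k^{\pi'}\|_1\le\|q^{\mathbb P,\pi}-q^{\mathbb P,\pi'}\|_1/(2H^2)$;*

*(ii) $|\langle\xi_k^\pi,\ell\rangle|\le\varepsilon\,\mathrm{gap}_\ell(\pi)+\mathcal O(\varepsilon\iota)+\langle q^{\widetilde p_k,\pi},b_k\rangle$.*

**Theorem 2.** *With probability $1-\mathcal O(1/T)$, Algorithm 2 satisfies, for all comparator sequences simultaneously,*
$$\text{D-Reg}_K\le\mathcal O\big(\iota^2S\sqrt{AT}+\iota\sqrt{T\bar P_K}+\iota^2H^6S^2A\big).$$
*The same bound, with $\gamma$ in place of $\bar P_K$, holds for $R_\gamma$.*

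**Remark 2.** For large $K$, this improves the first term of the upper bound in (1) by $\sqrt H$, up to logarithms. Algorithm 2 needs no knowledge of the path length.

## The Lower Bound

Let $D=1+\lceil\log_AS\rceil$. For a sufficiently large absolute constant $C_0$, assume
$$H\ge2D,\qquad S\ge C_0H\log(SA),\qquad K\ge S^3A.\tag{7}$$
Fix $\gamma\ge0$ and put
$$n=\lfloor S/8\rfloor,\quad d=nA-1,\quad m=\Big\lfloor\frac S{4H}\Big\rfloor,\quad M=\min\Big\{1+\Big\lfloor\frac\gamma{2D+2}\Big\rfloor,\ \Big\lfloor\frac m{2048}\Big\rfloor\Big\}.$$
Then $M\ge1$ and $m\le d$. Call an integer $L$ *admissible* if $H^2d\le L\le K/(4M)$. Such integers exist by (7). Fix one and let $\kappa=\sqrt{d/(600L)}\le1/H$.

**The MDP.** Layer $h\le D$ has $\lceil n/A^{D-h}\rceil$ states. Transitions among these layers are deterministic and make all $n$ states of layer $D$ reachable. Layers $D+1,\dots,H$ consist of $2m+1$ disjoint chains on which actions have no effect. This uses at most $3S/4+H+1\le S$ states, and any remaining states are unreachable.

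One chain is *safe*, and the others are labelled $(j,o)\in[m]\times\{\pm1\}$. One pair of layer $D$ leads to the safe chain. The other $d$ pairs are *arms*, and visiting an arm is a *pull*. Arm $i$ enters chain $(j,o)$ with probability $(1+\kappa o\sigma_{ij})/(2m)$. The $\sigma_{ij}$ are independent uniform signs, drawn once.

**The Adversary.** There are $M$ phases, each ending at its $L$-th pull. After the last phase all losses are zero. At the start of a phase, let $\mathcal F$ consist of the learner's random seed, all earlier trajectories, and the targets and directions of earlier phases. Put $\mu_{ij}=\mathbb E[\sigma_{ij}\mid\mathcal F]$. The adversary proceeds as follows.

1. Let $\mathcal I$ consist of the $\lceil d/2\rceil$ arms with the smallest $\sum_j\mu_{ij}^2$, with ties broken by index. Draw a secret *target* $I$ uniformly from $\mathcal I$.
2. Draw a *direction* $v\in\{\pm1\}^m$. Independently for each $j$, set $v_j=\sigma_{Ij}$ with probability $\min\{1,1/(1+\sigma_{Ij}\mu_{Ij})\}$, and set $v_j=-\sigma_{Ij}$ otherwise.
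3. Throughout the phase, charge $(1-ov_j)/2$ per step on chain $(j,o)$ and $(1-\kappa/2)/2$ per step on the safe chain. All other losses are zero.

Define the *score* of arm $i$ as $\frac1m\sum_jv_j\sigma_{ij}$, and the score of the safe pair as $1/2$. During a phase, the expected loss of an episode through any of these pairs is
$$\frac{H-D}2-u\cdot\text{score},\qquad u=\frac{(H-D)\kappa}2.\tag{8}$$

If phases remain after episode $K$, we complete them, for the analysis only, by pulling arm 1 in every further episode. The next two lemmas show that the target is good and that the learner does not find it.

**Lemma 4.** *With probability at least $3/4$, the target has score at least $3/4$ in every phase.*

**Lemma 5.** *Let $Y$ be the sum, over all $ML$ pulls, of the positive part of the pulled arm's score. Then $\mathbb EY\le ML/8$.*

**Theorem 3.** *Under (7), every algorithm satisfies, for every $\gamma\ge0$,*
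$$R_\gamma^2\ \ge\ R_0R_\gamma\ \ge\ \Omega\Big(H^2SAK\min\Big\{1+\frac\gamma D,\ \frac SH\Big\}\Big).$$
*This holds even if each loss function is revealed before its episode.*

**Corollary 1.** *Assume (7) and $K\ge\max\{H^2S^5A^3,H^{11}S^2A\}$. For every $\gamma\in[0,2T]$,*
$$\inf_{\text{algorithms}}R_\gamma=\widetilde\Theta\Big(H\sqrt{SAK\min\{1+\gamma,\ S/H\}}+\sqrt{T\gamma}\Big).$$

**Remark 3.** At $\gamma=S$, Theorem 3 gives $R_\gamma=\Omega(S\sqrt{AT})$. This exceeds the lower bound in (1) by a factor of order $\sqrt{S/H}$. The tracking term $\sqrt{T(H+\gamma)}$ is only $\mathcal O(\sqrt{ST})$ there. So in an additive bound of the form (1), the first term of Theorem 2 cannot be improved by any power of $S$.

**Remark 4.** In the setting of Corollary 1, the product bound is tight up to logarithms along a whole curve. For $1+\gamma\le S/H$, Theorem 1 attains it with every $\nu\in[1,1+\gamma]$. In particular, any algorithm with $R_0=\widetilde{\mathcal O}(H\sqrt{SAK})$ has $R_S=\widetilde\Omega(S^{3/2}\sqrt{AK})$, which is $\sqrt{S/H}$ times the minimax rate.

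## Conclusion and Future Work

Under the size conditions of Corollary 1, we determined the minimax dynamic regret of tabular MDPs against adaptive adversaries, up to logarithms. The cost of the unknown transition grows with the path length, from $H\sqrt{SAK}$ to $S\sqrt{AT}$, and then stops growing.

The lower bound relies on adaptivity and on a horizon long enough to select one of $\Omega(S)$ states. It makes no claim about oblivious adversaries or shorter horizons. We have not optimized the additive terms in Theorems 1 and 2, and the rate for small $K$ is not determined here.

## References

Chen, L.; Luo, H.; and Wei, C.-Y. 2021. Impossible Tuning Made Possible: A New Expert Algorithm and Its Applications. In *COLT*.

Cover, T. M.; and Thomas, J. A. 2006. *Elements of Information Theory*, 2nd edition. Wiley.

Domingues, O. D.; Ménard, P.; Kaufmann, E.; and Valko, M. 2021. Episodic Reinforcement Learning in Finite MDPs: Minimax Lower Bounds Revisited. In *ALT*.

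Dwork, C.; Feldman, V.; Hardt, M.; Pitassi, T.; Reingold, O.; and Roth, A. 2015. Preserving Statistical Validity in Adaptive Data Analysis. In *STOC*.

Jin, C.; Jin, T.; Luo, H.; Sra, S.; and Yu, T. 2020a. Learning Adversarial Markov Decision Processes with Bandit Feedback and Unknown Transition. In *ICML*.

Jin, C.; Krishnamurthy, A.; Simchowitz, M.; and Yu, T. 2020b. Reward-Free Exploration for Reinforcement Learning. In *ICML*.

Lee, H.; and Oh, M. 2025. Minimax Optimal Reinforcement Learning with Quasi-Optimism. In *ICLR*.

Li, L.-F.; Zhao, P.; and Zhou, Z.-H. 2024a. Dynamic Regret of Adversarial MDPs with Unknown Transition and Linear Function Approximation. In *AAAI*.

Li, L.-F.; Zhao, P.; and Zhou, Z.-H. 2024b. Near-Optimal Dynamic Regret for Adversarial Linear Mixture MDPs. In *NeurIPS*.

Li, M.; and Tsuchiya, T. 2026. Minimax Optimal Regret Bound for Adversarial MDPs with Unknown Transitions. arXiv:2611.36511.

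Marinov, T. V.; and Zimmert, J. 2021. The Pareto Frontier of Model Selection for General Contextual Bandits. In *NeurIPS*.

Qian, J.; and Wei, C.-Y. 2026. Achieving Optimal Static and Dynamic Regret Simultaneously in Bandits with Deterministic Losses. arXiv:2602.07418.

Rosenberg, A.; and Mansour, Y. 2019. Online Convex Optimization in Adversarial Markov Decision Processes. In *ICML*.

Tiapkin, D.; Chzhen, E.; and Stoltz, G. 2025. Narrowing the Gap between Adversarial and Stochastic MDPs via Policy Optimization. In *AISTATS*.

Wu, J.; Braverman, V.; and Yang, L. F. 2021. Accommodating Picky Customers: Regret Bound and Exploration Complexity for Multi-Objective Reinforcement Learning. In *NeurIPS*.

Zhang, M. 2026. B²OMD: Near-Optimal Regret Guarantee for Adversarial MDPs with Unknown Transitions and Bandit Feedback. arXiv:2611.38473.

Zhao, P.; Li, L.-F.; and Zhou, Z.-H. 2022. Dynamic Regret of Online Markov Decision Processes. In *ICML*.

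## Appendix A: Proofs for the General Framework

**Proof of Lemma 1.** Draw an i.i.d. list of successors for each pair in advance. The empirical law $\bar p$ of $n$ draws from a law $p$ on at most $S$ points satisfies
$$\Pr[\mathrm{KL}(\bar p\|p)>t]\le(n+1)^Se^{-nt}$$
(Cover and Thomas 2006, Theorem 11.2.1). Also $\|\sqrt{\bar p}-\sqrt p\|_2^2\le\mathrm{KL}(\bar p\|p)$. A union bound over $z$ and $n\le K$ proves the first claim with probability $1-1/T$. Unvisited pairs are covered because $r\ge2$.

Fix $z$ and put $\chi_k=\mathbf 1\{z\text{ is visited in episode }k\}/n_k(z)$. Then $\sum_k\chi_k\le2+\log_2K$, and $\chi_k$ has conditional mean $q_k(z)/n_k(z)$. This gives the bound in expectation. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{j\le k}\big(q_j(z)/(2n_j(z))-\chi_j\big)$ is a supermartingale. Markov's inequality and a union bound over $z$ finish the proof. ∎

**Proof of Lemma 2.** The optimality condition for (5) gives
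$$\langle x_{k+1}-u_k,g_k\rangle+D_k(x_{k+1},x_k)\le D_k(u_k,x_k)-D_k(u_k,x_{k+1}).$$
On $[0,1]^2$ we have $|\partial_u\psi|\le\log(1+1/\alpha)\le\iota$ and $\psi(0,x)\le x$. Hence $\psi(u,x)\le\iota u+x$, and
$$D_k(u_k,x_k)-D_{k-1}(u_{k-1},x_k)\le\langle w_k-w_{k-1},\iota u_k+x_k\rangle+\iota\langle w_{k-1},|u_k-u_{k-1}|\rangle.$$
Summing over $k$, with $D_0=0$, proves the first claim.

For (6), the supremum of $g(x-y)-w\psi(y,x)$ over $y>-\alpha$ is $w(x+\alpha)(e^{-g/w}-1+g/w)$. Now use $e^{-t}-1+t\le t^2$ for $|t|\le1$. ∎

## Appendix B: Proof of Theorem 1

We may assume $K\ge\max\{100H^2,16\iota H,SA\iota^2\}$, since otherwise $T=\mathcal O(\iota^2H^2S^3A^2)$. Then $w\ge10H$, $8\iota cH^2\le w/2$ and $\iota cH\le1$. Since $v_k\le2H^2$, it follows that
$$|\widehat y_k|\le w/4,\qquad0\le b_k\le3H/2+w/2,\qquad|g_k|\le w.$$

Let $\mathbb E_k$ condition on the earlier episodes and on $\ell_k$. Put $y_k=(\mathbb P-p_k)V_k$. Total variation distance is at most $\|\sqrt p-\sqrt{p'}\|_2$. Therefore, whenever $\mathbb P\in\mathcal P_k$,
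$$|y_k|\le e_k,\qquad\mathbb E_k\widehat y_k=\frac{q_k}{\bar q_k}y_k,\qquad\mathbb E_k\widehat y_k^2\le\frac{v_k}{\bar q_k}.\tag{9}$$

**Step 1: decomposition.** We have $G_k+y_k=\ell_k+\mathbb PV_k-V_k$. By (2), $\text{D-Reg}_K=\sum_k\langle q_k-q_k^c,G_k+y_k\rangle$. At every state, $G_k$ has mean zero under $\pi_k$, so $\langle q_k,G_k\rangle=\langle\widehat q_k,G_k\rangle=0$. Consequently
$$\text{D-Reg}_K=\sum_k\langle\widehat q_k-q_k^c,g_k\rangle+\sum_k\langle q_k^c,\widehat y_k-y_k-b_k\rangle+\sum_k\big[\langle q_k,y_k\rangle-\langle\widehat q_k,\widehat y_k-b_k\rangle\big].\tag{10}$$

**Step 2: the terms involving the comparator.** On the event of Lemma 1 we may take $u_k=q_k^c$ in Lemma 2. Since $w_K\le3cKH^2$,
$$\Gamma\le Hw+c\sum_k\langle q_k^c,v_k\rangle+3cKH^2\gamma.$$
By Lemma 2 and (6), the first sum in (10) is at most
$$\iota\Gamma+2Hw+\sum_k\langle\widehat q_k,\,cv_k+g_k^2/w_k\rangle.$$

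For the second sum, define
$$Y_k=\frac{\widehat y_k-\mathbb E_k\widehat y_k}{w_k}-\frac{v_k}{w_k^2\bar q_k}$$
if $\mathbb P\in\mathcal P_k$, and $Y_k=0$ otherwise. By (9) and $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb E_ke^{Y_k(z)}\le1$. So with probability $1-1/T$, for every $z$, the sum of $Y_k(z)$ over every interval of episodes is at most $3\iota$.

Take any numbers $a_k\ge0$ with $a_0=0$. Each level set $\{k:a_k>t\}$ is a union of maximal intervals, and their number integrates over $t$ to $\sum_k(a_k-a_{k-1})_+$. Hence
$$\sum_ka_kY_k(z)\le3\iota\sum_k(a_k-a_{k-1})_+.$$
Choosing $a_k=q_k^c(z)w_k(z)$ gives $\sum_k\langle q_k^c,w_kY_k\rangle\le3\iota\Gamma$ for all comparators at once. By (9), $\widehat y_k-y_k-b_k\le w_kY_k-4\iota cv_k$. Thus the second sum in (10) is at most $3\iota\Gamma-4\iota c\sum_k\langle q_k^c,v_k\rangle$.

The terms $\langle q_k^c,v_k\rangle$ cancel between the two sums. With probability $1-3/T$, every comparator with $\bar P_K\le\gamma$ therefore satisfies
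$$\text{D-Reg}_K\le\mathcal O\big(\iota cKH^2(1+\gamma)\big)+\sum_kZ_k,\tag{11}$$
where
$$Z_k=\mathbf 1\{\mathbb P\in\mathcal P_k\}\big(\langle q_k,y_k\rangle+\langle\widehat q_k,\,-\widehat y_k+b_k+cv_k+g_k^2/w_k\rangle\big).$$
Since $Z_k\ge-2H^2$ and $\text{D-Reg}_K\le T$, the failure event adds only $\mathcal O(H)$ when we take expectations.

**Step 3: bounding $\mathbb E_kZ_k$.** Suppose $\mathbb P\in\mathcal P_k$. Put $\delta_k=4Hr\langle q_k,1/n_k\rangle$ and $\Lambda_k=SAH\delta_k$.

Fix $p\in\mathcal P_k$. Consider the trajectory laws of $\pi_k$ that use $\mathbb P$ for the first $h$ transitions and $p$ afterwards. Laws $h-1$ and $h$ have squared Hellinger distance $\|\sqrt\cdot-\sqrt\cdot\|_2^2$ at most $\sum_{z\in\mathcal S_h\times[A]}4rq_k(z)/n_k(z)$. The triangle inequality, Cauchy–Schwarz and data processing give $|\sqrt{q^{p,\pi_k}(z)}-\sqrt{q_k(z)}|\le\sqrt{\delta_k}$ for every $z$. Hence
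$$q_k^+-q_k^-\le4\sqrt{q_k\delta_k}+\delta_k.$$

Also $\langle q_k,e_k^2\rangle\le H\delta_k$, so $\langle\sqrt{q_k},e_k\rangle\le\sqrt{\Lambda_k}$. These bounds yield $\langle q_k^+-q_k^-,e_k\rangle\le5\Lambda_k$ and $\langle\widehat q_k,e_k\rangle\le1+6\Lambda_k$. Next,
$$q_k^+\Big(1-\frac{q_k^-}{\bar q_k}\Big)\le q_k^+-q_k^-+\min\{q_k^+,\beta\}\le2(q_k^+-q_k^-)+\sqrt{\beta q_k},$$
which gives
$$\langle q_k^+,(1-q_k^-/\bar q_k)e_k\rangle\le11\Lambda_k+\beta.\tag{12}$$

By the law of total variance, $\langle\widehat q_k,G_k^2+\mathbb V_{p_k}V_k\rangle$ is the variance of an episode's total loss under $(p_k,\pi_k)$. It is therefore at most $H^2$. In particular, $\langle\widehat q_k,v_k\rangle\le2H^2+6H\Lambda_k$.

Write $t_k=\sum_zv_k(z)/w_k(z)$. From (9), (12) and $b_k\le w$ we obtain
$$\begin{aligned}
\langle q_k,y_k\rangle-\langle\widehat q_k,\mathbb E_k\widehat y_k\rangle&=\langle q_k,(1-\widehat q_k/\bar q_k)y_k\rangle\le11\Lambda_k+\beta,\\
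\langle\widehat q_k,b_k\rangle&\le11\Lambda_k+\beta+t_k+4\iota c\langle\widehat q_k,v_k\rangle,\\
\mathbb E_k\langle\widehat q_k,g_k^2/w_k\rangle&\le3H^2/w+3t_k+3\langle\widehat q_k,b_k\rangle.
\end{aligned}$$
Since $\iota cH\le1$, this gives $\mathbb E_kZ_k\le\mathcal O(\Lambda_k+\beta+\iota cH^2+H^2/w+t_k)$.

**Step 4: summation.** For each $z$ we have $\sum_kcv_k(z)/w_k(z)\le\log(w_K(z)/w)\le\iota$, so $\sum_kt_k\le SA\iota/c$. Also $K\beta=4/c$ and $KH^2/w=H/c$. By Lemma 1, $\mathbb E\sum_k\Lambda_k=\mathcal O(\iota^2H^2S^3A^2)$. Now (11) gives
$$R_\gamma=\mathcal O\big(\iota cKH^2(1+\gamma)+\iota SA/c+\iota^2H^2S^3A^2\big).$$
Substituting the value of $c$ proves the theorem. ∎

## Appendix C: Proofs for the Large Path Length Case

### Proof of Lemma 3

**The kernel.** Work on the event of Lemma 1. Entrywise,
$$|\bar{\mathbb P}_k-\mathbb P|\le\theta\mathbb P+\frac2\theta\big(\sqrt{\bar{\mathbb P}_k}-\sqrt{\mathbb P}\big)^2.$$
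Clip each row of $\bar{\mathbb P}_k$ to the box $[(1-\theta)\mathbb P,(1+\theta)\mathbb P]$. This moves the row by at most $2r/(\theta n_k(z))$ in $\ell_1$. The box contains a probability vector, so a further move of at most the same size within the box restores total mass one. With any fixed rule for this second move, we obtain $\widetilde p_k\in\mathcal Q_k$ with $|\widetilde p_k-\mathbb P|\le\theta\mathbb P$.

Below we drop $k$ and write $q=q^{\mathbb P,\pi}$, $q'=q^{\mathbb P,\pi'}$ and $\widetilde q=q^{\widetilde p,\pi}$.

**Part (i).** Comparing trajectory probabilities gives $|\widetilde q-q|\le2\theta Hq\le q$. For $\|f\|_\infty\le1$ we have $|Q_f^{\widetilde p,\pi'}|\le H$ and, by backward induction, $|Q_f^{\widetilde p,\pi'}-Q_f^{\mathbb P,\pi'}|\le\theta H^2$. Subtracting (4) for the two kernels gives
$$|\langle\xi^\pi-\xi^{\pi'},f\rangle|\le3\theta H^2\sum_sq(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\le6\theta H^2\|q-q'\|_1.$$
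The last step uses $q(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\le\|q(s,\cdot)-q'(s,\cdot)\|_1+|q(s)-q'(s)|$. Finally, $6\theta H^2=1/(2H^2)$.

**Part (ii), decomposition.** Let $V^\pi$ and $V^*$ be the value of $\pi$ and the optimal value under $(\mathbb P,\ell)$. Let $N=\lceil\log_2H\rceil$. For $0\le i<N$, cut the layers $2,\dots,H+1$ into consecutive blocks of $2^i$ layers. Let $J_i$ contain a narrowest layer of each complete block, together with $H+1$. Put $J_N=\{H+1\}$. Every layer in $J_i$ has at most $2S/2^i$ states. Consecutive elements of $\{1\}\cup J_i$ differ by at most $2^{i+1}$.

For $s$ in layer $h\ge2$, let $j$ be the first element of $J_i$ with $j\ge h$, and define
$$W_i(s)=\min_{\pi'}\mathbb E^{\mathbb P,\pi'}[V^*(s_j)\mid s_h=s].$$
Then $W_0=V^*$ and $W_N=0$. So on layers $2,\dots,H+1$,
$$V^\pi=\sum_{i=0}^Nf_i,\qquad f_0=V^\pi-V^*,\qquad f_i=W_{i-1}-W_i\quad(i\ge1).$$

**Concentration.** On a given layer, $W_i$ is the image of $V^*|_{\mathcal S_j}$ under a map that depends only on $\mathbb P$ and is 1-Lipschitz in the supremum norm. Hence, whatever $\pi$ and $\ell$ are, the restriction of $f_i$ to that layer lies in a fixed class with at most $d_i=6S/2^i$ parameters in $[0,H]$. For $i=0$ the parameters are the values themselves. The class has a $1/K$-net of log-cardinality $\mathcal O(d_i\iota)$.

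Apply Bernstein's inequality to the lists of successors, with a union bound over the nets, the pairs and the sample sizes. With probability $1-1/T$, for all $\pi,\ell,k,z,i$,
$$|(\bar{\mathbb P}-\mathbb P)f_i|\le\mathcal O\Big(\sqrt{\frac{d_i\iota\,\mathbb V_{\mathbb P}f_i}n}+\frac{Hd_i\iota}n\Big)\le\lambda d_i\mathbb V_{\mathbb P}f_i+\frac{\mathcal O(\iota/\lambda+Hd_i\iota)}n,$$
where $\lambda=\varepsilon/(24SH)$. We also have $|(\widetilde p-\bar{\mathbb P})V^\pi|\le H\rho/n$ and $|(\widetilde p-\mathbb P)V^\pi|\le\theta H\le1$. For $C$ large enough, these bounds give
$$|(\widetilde p-\mathbb P)V^\pi|\le\lambda\sum_{i=0}^Nd_i\mathbb V_{\mathbb P}f_i+b.\tag{13}$$

**Variances.** Take expectations under $(\mathbb P,\pi)$. Let $f$ be a function on layers $j,\dots,j'$ with values in $[0,F]$ that vanishes on layer $j'$. Put $\bar f(s)=\mathbb E[f(s_{h+1})\mid s_h=s]$. With all sums over $j\le h<j'$,
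$$\begin{aligned}
\sum_h\mathbb E\,\mathbb V_{\mathbb P}f(s_h,a_h)&\le\sum_h\mathbb E[f(s_h)^2-\bar f(s_h)^2]\le2F\sum_h\mathbb E(f-\bar f)_+(s_h)\\
&=2F\Big(\mathbb Ef(s_j)+\sum_h\mathbb E(\bar f-f)_+(s_h)\Big).
\end{aligned}\tag{14}$$
The function $f_0$ satisfies $\bar f_0\le f_0$ and $f_0(s_1)=\mathrm{gap}_\ell(\pi)$. So $\langle q,\mathbb V_{\mathbb P}f_0\rangle\le2H\,\mathrm{gap}_\ell(\pi)$.

Now let $j<j'$ be consecutive in $\{1\}\cup J_i$. On layers $j,\dots,j'$ put $W(s)=\min_{\pi'}\mathbb E^{\mathbb P,\pi'}[V^*(s_{j'})\mid s]$ and $f=V^*-W$. Then $W=W_i$ on layers $j+1,\dots,j'$, and $0\le f\le j'-j\le2^{i+1}$. Since $\mathbb PW\ge W$,
$$\mathbb Pf-f\le\ell+\mathbb PV^*-V^*.$$
The right side is nonnegative, and by (2) its inner product with $q$ is $\mathrm{gap}_\ell(\pi)\le H$. Summing (14) over the segments gives $\langle q,\mathbb V_{\mathbb P}(V^*-W_i)\rangle\le2^{i+3}H$. Therefore $\langle q,\mathbb V_{\mathbb P}f_i\rangle\le24\cdot2^iH$ for $i\ge1$.

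Finally, (3), (13) and $\widetilde q\le2q$ give
$$|\langle\xi^\pi,\ell\rangle|\le2\lambda\big(12SH\,\mathrm{gap}_\ell(\pi)+144SHN\big)+\langle\widetilde q,b\rangle=\varepsilon\big(\mathrm{gap}_\ell(\pi)+12N\big)+\langle\widetilde q,b\rangle.\qquad∎$$

### Proof of Theorem 2

We may assume $\varepsilon H^2\le1/2$, since otherwise $T\le4\iota^2H^6S^2A$. Work on the events of Lemmas 1 and 3. Put
$$\mathcal E=\iota^2S\sqrt{AT}+\iota^2H^5S^2A,\qquad\widetilde q_k=q^{\widetilde p_k,\pi_k},\qquad\widetilde q_k^c=q^{\widetilde p_k,\pi_k^c}.$$
The estimate $(n_k,\bar{\mathbb P}_k)$ changes $U=\mathcal O(SA\iota)$ times. Both $p_k$ and $\widetilde p_k$ lie in $\mathcal Q_k$, so (3) gives $\|\widehat q_k-\widetilde q_k\|_1\le2H\rho\langle\widetilde q_k,1/n_k\rangle$. Using $\widetilde q_k\le2q_k$ and Lemma 1,
$$\sum_k\|\widehat q_k-\widetilde q_k\|_1+\sum_k\langle\widetilde q_k,b_k\rangle=\mathcal O(\mathcal E).\tag{15}$$

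**Step 1: regret and movement in the model.** Let $\widehat M=\sum_k\|\widehat q_{k+1}-\widehat q_k\|_1$. Inequality (6) with $g=\pm3$ gives
$$3\widehat M\le\sum_kD_k(x_{k+1},x_k)+\sum_k\langle x_{k+1},9/\omega\rangle+\mathcal O(H).$$
Apply Lemma 2 with $u_k=q^{\widetilde p_{k+1},\pi_k^c}$ placed on copy $i$. By Lemma 3(i), this sequence has path length $P'\le\min\{2T,\frac32\bar P_K+2HU\}$. We get
$$\sum_k\langle\widehat q_{k+1}-u_k,\ell_k-b_k\rangle+3\widehat M\le\iota\omega_i(H+P')+9T/\omega_i+\mathcal O(H).$$
Choose $\omega_i$ within a constant factor of $\sqrt{T/(H+P')}$. Since $|\ell_k-b_k|\le1$, replacing $\widehat q_{k+1}$ by $\widehat q_k$ costs at most $\widehat M$. Replacing $u_k$ by $\widetilde q_k^c$ costs at most $2HU$. Using $H\le S$, we obtain
$$\sum_k\langle\widehat q_k-\widetilde q_k^c,\ell_k-b_k\rangle+2\widehat M\le\mathcal O\big(\mathcal E+\iota\sqrt{T\bar P_K}\big).\tag{16}$$

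**Step 2: transfer to the true MDP.** Partition the episodes into at most $K/H^2+U+1$ windows of length at most $H^2$, each with a constant estimate. Let $\mathcal L^*$ be the total loss of playing the best fixed policy in each window.

Let $\bar\ell$ be the average loss of a window. For any vectors $a_k$, subtracting the first of them shows that $|\sum_k\langle a_k,\ell_k-\bar\ell\rangle|$ over the window is at most $H^2$ times the path length of $(a_k)$ in that window.

Take any policies $\pi_k'$, with true total loss $\mathcal L'$ and true path length $M'$ inside the windows. By the preceding observation and Lemma 3(i), replacing each $\ell_k$ by its window average changes $\sum_k\langle\xi_k^{\pi_k'},\ell_k\rangle$ by at most $M'/2$. The same observation gives $\sum_k\mathrm{gap}_{\bar\ell}(\pi_k')\le\mathcal L'-\mathcal L^*+H^2M'$. Lemma 3(ii) and $\varepsilon\iota K\le\mathcal E$ then yield
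$$\Big|\sum_k\langle\xi_k^{\pi_k'},\ell_k\rangle\Big|\le\varepsilon(\mathcal L'-\mathcal L^*)+\sum_k\langle q^{\widetilde p_k,\pi_k'},b_k\rangle+M'+\mathcal O(\mathcal E).\tag{17}$$

Let $\mathcal L$ and $\mathcal L^c$ be the total losses of the learner and the comparator. For the learner, Lemma 3(i) and (15) give $M'\le2\widehat M+\mathcal O(\mathcal E)$. Applying (17) to both sequences, and using (15) for the learner,
$$\begin{aligned}
\mathcal L&\le\sum_k\langle\widehat q_k,\ell_k-b_k\rangle+2\widehat M+\varepsilon(\mathcal L-\mathcal L^*)+\mathcal O(\mathcal E),\\
\sum_k\langle\widetilde q_k^c,\ell_k-b_k\rangle&\le\mathcal L^c+\varepsilon(\mathcal L^c-\mathcal L^*)+\bar P_K+\mathcal O(\mathcal E).
\end{aligned}$$
Combine these with (16) and $\bar P_K\le\sqrt{2T\bar P_K}$. For every comparator,
$$\mathcal L-\mathcal L^c\le\varepsilon(\mathcal L-\mathcal L^*)+\varepsilon(\mathcal L^c-\mathcal L^*)+\mathcal O\big(\mathcal E+\iota\sqrt{T\bar P_K}\big).\tag{18}$$

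**Step 3: two applications of (18).** First take the comparator that attains $\mathcal L^*$. Its path length is at most $2K/H+2HU$. Since $\varepsilon\le1/2$, we get $\mathcal L-\mathcal L^*\le\mathcal O(\mathcal E+\iota K)$.

Now take any comparator with $\mathcal L^c\le\mathcal L$; the others have negative regret. The first two terms on the right of (18) sum to at most $2\varepsilon(\mathcal L-\mathcal L^*)\le\mathcal O(\mathcal E)$. This proves the high-probability bound. The failure event adds $\mathcal O(1)$ to the expectation. ∎

## Appendix D: Proofs of the Lower Bounds

We reveal $v$ to the learner at the start of each phase. Two facts are used throughout.

First, the signs $\sigma_{ij}$ are independent given $\mathcal F$. Indeed, the likelihood of $\mathcal F$ is a product in which each pull and each coordinate of each direction contributes a factor involving a single sign. The remaining factors do not involve $\sigma$. In particular, the adversary can compute $\mu$ without the learner's seed.

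Second, given $(\mathcal F,I)$, the direction $v$ is uniform on $\{\pm1\}^m$ and independent of the rows $\sigma_i$ with $i\ne I$. To see this, suppose $\mu_{Ij}\ge0$; the other case is symmetric. Then
$$\Pr[v_j=1]=\frac{1+\mu_{Ij}}2\cdot\frac1{1+\mu_{Ij}}=\frac12,\qquad\Pr[v_j\ne\sigma_{Ij}]=\frac{\mu_{Ij}}2.$$
The same calculation shows that the products $v_j\sigma_{Ij}$ are conditionally independent with means $1-|\mu_{Ij}|$.

**Proof of Lemma 4.** Let $\Phi_t=\sum_{i,j}\mu_{ij}^2$ at the start of phase $t$. This is a nonnegative submartingale. By conditional independence and Pinsker's inequality, $\frac12\mathbb E\Phi_M$ is at most the mutual information between $\sigma$ and the record $\mathcal F$ at the start of phase $M$.

We bound that information by the chain rule. A pull contributes at most $\kappa^2$, which is the $\chi^2$-divergence of an arm's law from the uniform law on $2m$ chains. A direction contributes at most $m\log2$. Nothing else contributes. Hence
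$$\mathbb E\Phi_M\le2(ML\kappa^2+Mm\log2)\le2Md\le dm/1024.$$
By Doob's inequality, $\max_t\Phi_t\le dm/128$ with probability at least $7/8$.

If $\Phi_t\le dm/128$, then every arm in $\mathcal I$ has $\sum_j\mu_{ij}^2\le m/64$. The target's score then has conditional mean at least $7/8$. By Hoeffding's inequality, it falls below $3/4$ with probability at most $e^{-m/128}$. Since $Me^{-m/128}\le1/8$, the lemma follows. ∎

**Proof of Lemma 5.** Fix a phase and condition on $\mathcal F$. Let $N_i$ be the number of pulls of arm $i$ in this phase. The phase contributes to $Y$ at most
$$N_I+L\max\Big\{0,\ \max_{i\ne I}\frac1m\sum_jv_j\sigma_{ij}\Big\}.$$
By the second fact above and the maximal inequality for sub-Gaussian variables, the maximum has expectation at most $\sqrt{2\log(d)/m}$.

For $i\in\mathcal I$, let $\mathbb Q_i$ be the law of $v$ and the phase's trajectories given $I=i$. Let $\mathbb Q_0$ be their law when $v$ is instead uniform and independent of $\sigma$. The direction is uniform under all these laws.

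Given $v$, the signs are independent in both experiments, and the rows other than $i$ have the same law. Conditioning on any common sequence of observations preserves these properties. So a pull of an arm other than $i$ has the same predictive law under $\mathbb Q_0$ and $\mathbb Q_i$.

For a pull of arm $i$, under both laws the index $j$ is uniform and the sign $o$ has conditional mean in $[-\kappa,\kappa]$. The KL divergence between two such laws is at most $4\kappa^2/(1-\kappa^2)\le6\kappa^2$. The chain rule gives $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_i)\le6\kappa^2\mathbb E_0N_i$. By Pinsker's inequality,
$$\mathbb E_iN_i\le\mathbb E_0N_i+L\sqrt{3\kappa^2\mathbb E_0N_i}.$$
Average over $i\in\mathcal I$, using $\sum_iN_i=L$ and $|\mathcal I|\ge d/2$:
$$\mathbb EN_I\le L\Big(\frac2d+\sqrt{\frac{6\kappa^2L}d}\Big)=L\Big(\frac2d+\frac1{10}\Big).$$
For $C_0$ large enough, $2/d+1/10+\sqrt{2\log(d)/m}\le1/8$. Summing over the phases proves the lemma. ∎

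**Proof of Theorem 3.** Consider two comparators. The *safe comparator* always uses the safe pair and has path length zero. The *target comparator* uses the current target, keeps the last target after phase $M$, and takes a fixed action on the chains. The laws of two arms are within $2\kappa$ in $\ell_1$, so each switch costs at most $2D+2\kappa H\le2D+2$. Its path length is therefore at most $(M-1)(2D+2)\le\gamma$.

Let $N\le ML$ be the number of pulls made within the phases during the first $K$ episodes. By (8), the expected regret against the safe comparator is at least $u\,\mathbb E[N/2-Y]$. There are two cases.

- Suppose $\Pr[N=ML]\ge1/2$. Then Lemma 5 gives $R_0\ge uML/8$.
- Suppose $\Pr[N=ML]<1/2$. By Lemma 4, with probability at least $1/4$ all $K$ episodes lie within phases and every target has score at least $3/4$. On this event the target comparator beats the safe comparator by at least $uK/4$. Comparing with the better of the two gives $R_\gamma\ge uK/16-uML/8\ge uK/32$.

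Here we used that a supremum over MDPs is at least the average over $\sigma$. Since $u\ge H\kappa/4$, there is an absolute constant $c_1>0$ such that, for every admissible $L$,
$$R_0\ge c_1HM\sqrt{dL}\qquad\text{or}\qquad R_\gamma\ge c_1HK\sqrt{d/L}.\tag{19}$$
Taking $\gamma=0$, so that $M=1$, and $L=\lfloor K/4\rfloor$ shows that $R_0=\Omega(H\sqrt{dK})$.

Return to general $\gamma$. If the first inequality in (19) holds at $L=\lfloor K/(4M)\rfloor$, then $R_0R_\gamma\ge R_0^2=\Omega(H^2dMK)$.

Otherwise, let $L$ be the least admissible integer at which it fails. The second inequality then holds at $L$. We also have $R_0=\Omega(HM\sqrt{dL})$:

- If $L>H^2d$, this follows from the first inequality at $L-1$.
- If $L=H^2d$, it follows from $R_0=\Omega(H\sqrt{dK})$ and $M^2L\le S^3A\le K$.

Multiplying again gives $R_0R_\gamma=\Omega(H^2dMK)$. Finally, $d=\Omega(SA)$ and $M=\Omega(\min\{1+\gamma/D,S/H\})$. ∎

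**Proof of Corollary 1.** For the upper bound, use Theorem 1 with $\nu=1+\gamma$ when $1+\gamma\le S/H$, and Theorem 2 otherwise. The assumption on $K$ absorbs the additive terms.

Since $D=\mathcal O(\iota)$, Theorem 3 gives the first term of the lower bound. The term $\sqrt{T\gamma}$ is already in (1), and we recall the standard argument. Let the first action select one of two disjoint chains of length $H-1$. In each episode, a fair coin gives loss one per step to one chain and zero to the other. Split the episodes into $M'=\min\{K,1+\lfloor\gamma/(2H)\rfloor\}$ nearly equal blocks. The comparator that follows the better chain in each block has path length at most $\gamma$. By Khintchine's inequality, the expected regret against it is $\Omega(H\sqrt{KM'})=\Omega(\sqrt{T\gamma})$. ∎
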